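\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Norm-free and Parameter-free Gradient Sliding\\ for Sums of Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a Norm-Free Gradient Sliding (NFGS) method for $\min_{x\in X}\sum_{i=1}^m f_i(x)$, where each convex summand is H\"older smooth with respect to its own \emph{unknown norm}. The method is deterministic and its only parameter is the accuracy $\eps$. Up to logarithmic factors, it evaluates each $f_i$ at most $m\,\cC_i$ times. Here $\cC_i$ is the deterministic minimax cost of minimizing $f_i$ alone, over a Euclidean ball that reaches a solution, when its norm and constants are known. The accuracy in $\cC_i$ is $\eps$ for H\"older exponents of at least $1/3$, and is never below $\eps/\sqrt m$. The bound holds for all summands, norms and exponents at once. We also prove that the factor $m$ is necessary, even for randomized methods.
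\end{abstract}

\noindent\textbf{Keywords.} composite optimization, gradient sliding, parameter-free method, oracle complexity

\noindent\textbf{MSC codes.} 90C25, 90C60, 68Q25

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in X}\ F(x):=f_1(x)+\dots+f_m(x),
\end{equation}
where $X\subseteq\R^d$ is a known closed convex set and each $f_i:\R^d\to\R$ is convex. An \emph{evaluation} of $f_i$ at a point $x\in X$ returns $f_i(x)$ and a subgradient $f_i'(x)$. Evaluations of different summands are counted separately. We write $|\cdot|$ for the Euclidean norm, fix $x_0\in X$ and a solution $x^*$, and put $R^*:=|x^*-x_0|$.

For a seminorm $\|\cdot\|$ and $\nu\in[0,1]$, let $\cF(\|\cdot\|,\nu)$ be the class of convex functions with
\begin{equation}\label{eq:holder}
f(y)-f(x)-\ip{g}{y-x}\le\|y-x\|^{1+\nu}\qquad\forall x,y\in\R^d,\ g\in\partial f(x).
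\end{equation}
The H\"older constant is absorbed into the seminorm. The complexity $\cC(\cF;R,\eps)$ of such a class is the least $n$ for which some deterministic method, designed for $\cF$, $R$ and $\eps$, has among its first $n$ evaluation points an $\eps$-minimizer over $\{|x|\le R\}$, for every $f\in\cF$.

Gradient sliding aims to charge each summand only for its own difficulty. Lan \cite{Lan16} achieved this for a smooth plus a nonsmooth function, and Lan and Ouyang \cite{LO22} for two smooth functions. Kovalev and Borodich \cite{KB24} treat $m$ smooth summands at the cost of a factor $6^m$, and Nguyen and Gasnikov \cite{NG26} treat H\"older summands. These methods need the problem constants. Wu, Ouyang, Zhang and Luo \cite{WOZL26} removed that need for one H\"older and one smooth summand, bringing to sliding the universality of \cite{Nes15,Lan15}. In the Euclidean case, their PFUGS method uses $\cO((M_\nu (R^*)^{1+\nu}/\eps)^{2/(1+3\nu)})$ and $\cO(R^*\sqrt{L/\eps})$ evaluations, with an extra logarithmic term when $\nu=1$, provided that the smooth summand is the easier one.

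One piece of prior knowledge remains in all of these methods: a norm, chosen by the user and shared by the summands. This choice affects the exponent of $\eps$. For example, let $f_1$ be an average of hinge losses and $f_2$ an average of logistic losses, on two data sets of unit vectors. Euclidean sliding guarantees $\cO(\eps^{-2})$ and $\cO(\eps^{-1/2})$ evaluations. Each loss is also regular in the seminorm defined by the second moments of its own data, which a black-box method is not given. We will show that $\tO(\eps^{-1})$ and $\tO(\eps^{-1/3})$ evaluations suffice, with no knowledge of either seminorm.

Several lines of work exploit geometry of this kind. For a single quadratic, conjugate gradients and the method of \cite{LZXYF23} adapt to the spectrum, and \cite{LZXYF23} extends this to functions with Lipschitz Hessians. Bubeck and Lee \cite{BL16} combine gradient methods with cutting planes. The papers \cite{MBGM26,Log26} obtain near-optimal rates for one function whose smoothness norm is known but differs from the norm of the feasible set. For sums, the closest result is that of Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJLPY22}. If $f_i$ depends on $d_i$ \emph{known} coordinates, they need $\tO(\sum_i d_i)$ evaluations \emph{in total}. None of these works gives separate counts for summands with different and unknown geometries.

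\subsection{Challenges of norm-free sliding and our contributions}
There are three obstacles. First, a summand may be badly behaved in a few hidden directions, which call for cutting planes. A cutting-plane method inside a sliding loop pays for these directions again in every outer iteration, so the counts multiply. Second, slow progress does not reveal which summand is responsible, and raising all budgets together destroys the separation. Third, as stressed in \cite{WOZL26}, a failed trial for a rarely evaluated summand wastes much work on the others. With many time scales, even two trials per step at each scale cause an exponential loss.

We address these obstacles in turn.
\begin{enumerate}
\item All time scales share one convex \emph{master problem}, which holds a point and one ellipsoid per scale. Its value never decreases, so geometric information is kept from one step to the next.
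\item A summand is moved to a faster scale only when \emph{its own} subgradients prove that its budget is too small.
\item We prove that failed trials are \emph{rare}. A conic constraint and a barrier of very small weight together force each failure to raise the master value by much more than a step costs (Proposition~\ref{prop:reject}).
\end{enumerate}
We also show that the resulting dependence on $m$ cannot be improved.

Several ingredients come from earlier work. The outer scheme is a level method \cite{LNN95,Lan15} on expanding balls \cite{CLOZ19}. The log-determinant term descends from the method of inscribed ellipsoids \cite{TKE88}, and separate localizers for the epigraphs of summands appear in \cite{DJLPY22}. Curvature is learned from rejected steps in \cite{JJM23}, and slowly moving centers are the source of acceleration in \cite{MBGM26,Log26}. Our lower bounds adapt constructions from \cite{GN15,WS16}.

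\subsection{Organization and main results}
Throughout, $\tO$ hides logarithmic factors, which do not involve the dimension. Section~\ref{sec:index} defines an index $\kappa(f)$ that refers to no regularity norm and no exponent. Section~\ref{sec:proto} develops the sliding subroutine. Section~\ref{sec:nfgs} presents NFGS and proves that it evaluates each $f_i$ only $\tO(m\,\kappa(f_i))$ times (Theorem~\ref{thm:main}). This yields the bound stated in the abstract. It also yields the count
\[
\tO\Big(m(k_i+1)+\big(mM_i(R^*)^{1+\nu_i}/\eps\big)^{2/(1+3\nu_i)}\Big)
\]
whenever $f_i$ is $(M_i,\nu_i)$-H\"older along an unknown subspace of codimension $k_i$ (Corollary~\ref{cor:main}). Section~\ref{sec:lower} proves that the factor $m$ is necessary, and Section~\ref{sec:conclusion} lists what remains open. One proof is given in the appendix.

\section{Preliminary: the flatness index}\label{sec:index}
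Let $X_R:=\{x\in X:|x-x_0|\le R\}$. The next definition asks how many directions must be discarded before $f$ is nearly affine at the scale of one accelerated step.

\begin{definition}
The flatness index $\kappa(f;R,\eps)$ is the least integer $k\ge1$ for which some subspace $E\subseteq\R^d$ of codimension at most $k$ satisfies
\begin{equation}\label{eq:flat}
f(y+h)+f(y-h)-2f(y)\le\frac{\eps}{m^2k}\qquad\forall y\in X_R,\ h\in E,\ |h|\le R(mk)^{-3/2}.
\end{equation}
\end{definition}

The index is at most $d$. It is nondecreasing in $R$ and nonincreasing in $\eps$. The analysis uses it only through the following bound on differences of subgradients, in which $P_E$ is the orthogonal projector onto $E$.

\begin{lemma}\label{lem:secant}
Let $k\ge\kappa(f;R,\eps)$. There is a subspace $E$ of codimension at most $k$ such that, for all $y,y'\in X_R$ and $w=f'(y')-f'(y)$,
\[
R(mk)^{-3/2}|P_Ew|\le\ip{w}{y'-y}+\eps/(m^2k).
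\]
\end{lemma}
\begin{proof}
The left side of \eqref{eq:flat} is convex in $h$ and vanishes at $h=0$. Since $(\kappa/k)^{3/2}\le\kappa/k$, condition \eqref{eq:flat} passes from $\kappa$ to $k$ with the same $E$. For an admissible $h$, add the inequalities
\[
f(y'+h)\ge f(y')+\ip{f'(y')}{h},\qquad f(y'-h)\ge f(y)+\ip{f'(y)}{y'-h-y},
\]
and apply \eqref{eq:flat} at $y'$. This gives $\ip wh\le f(y')-f(y)-\ip{f'(y)}{y'-y}+\eps/(m^2k)$. Now use $f(y')-f(y)\le\ip{f'(y')}{y'-y}$ and maximize over $h$.
\end{proof}

The next lemma says that a H\"older class can be easy only if its seminorm is small on a subspace of low codimension. It is proved in the appendix.

\begin{lemma}\label{lem:width}
Let $\cF=\cF(\|\cdot\|,\nu)$ and $n=\cC(\cF;R,\eps)$. There is a subspace of codimension at most $2n$ on which $\|h\|\le c|h|$, where
$(cR)^{1+\nu}\le192\,n^{(1+3\nu)/2}(2+\log n)^{\nu}\eps$.
\end{lemma}

From now on let $\eps_\nu:=\eps\,m^{-\max\{0,(1-3\nu)/2\}}$. Thus $\eps_\nu=\eps$ for $\nu\ge1/3$, and $\eps_\nu\ge\eps/\sqrt m$ for all $\nu$.

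\begin{proposition}\label{prop:index}
(a) Suppose that $f(y+h)+f(y-h)-2f(y)\le M|h|^{1+\nu}$ for all $y\in X_R$ and all $h$ in a subspace of codimension $k$. Then
\[
m\,\kappa(f;R,\eps)\le m(k+1)+(mMR^{1+\nu}/\eps)^{2/(1+3\nu)}.
\]
(b) If $f\in\cF=\cF(\|\cdot\|,\nu)$ and $n=\cC(\cF;R,\eps_\nu)$, then $\kappa(f;2R,\eps)=\cO(n\sqrt{\log 2n})$.
\end{proposition}
\begin{proof}
In (a), condition \eqref{eq:flat} holds for every positive integer $k'\ge k$ with $(mk')^{(1+3\nu)/2}\ge mMR^{1+\nu}/\eps$. For (b), take the subspace of Lemma~\ref{lem:width} at accuracy $\eps_\nu$, and apply (a) with $M=2c^{1+\nu}$ and radius $2R$. Since $2\nu/(1+3\nu)\le1/2$,
\[
m\,\kappa(f;2R,\eps)\le m(2n+1)+(1536\,m\,\eps_\nu/\eps)^{2/(1+3\nu)}\,n\sqrt{2+\log n}.
\]
Finally, $(m\eps_\nu/\eps)^{2/(1+3\nu)}\le m$.
\end{proof}

\section{Prototype: norm-free sliding on a ball}\label{sec:proto}
This section builds a subroutine that reduces an optimality gap $\Delta$ by a constant factor. It receives $\Delta$ and a point $\hat x$, in units such that
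\begin{equation}\label{eq:normal}
x_0=0,\quad f_i(0)=0,\quad \textstyle\sum_i|f_i'(0)|\le1,\quad \hat x\in X_1,\quad F(\hat x)\le0,\quad 0<\Delta\le1.
\end{equation}
It ends with one of three outcomes:
\begin{itemize}
\item \textsc{Descent}: a point $\bar x\in X_1$ with $F(\bar x)\le F(\hat x)-\Delta/4$;
\item \textsc{Bound}: the assertion that $\min_{X_1}F>F(\hat x)-3\Delta/4$;
\item \textsc{Scale}: a subgradient of norm greater than $1$ at a point of $X_1$.
\end{itemize}

\subsection{Proposed subroutine}
\paragraph{Levels.} Set
\[
\delta=\frac{\Delta}{4m},\qquad\lambda=\lceil2\log_2(1/\delta)\rceil+9,\qquad\theta=\frac1{1800\lambda^3},\qquad\beta=100\,\theta^3 .
\]
For each \emph{level} $\ell=0,\dots,\lambda-1$ define the integers
\[
k_\ell=2^\ell,\qquad n_\ell=\lambda^2mk_\ell,\qquad N_\ell=3\lambda n_\ell/\theta^2,\qquad b_\ell=2^{\lambda-1-\ell}.
\]
Put $N=N_{\lambda-1}$, so that $b_\ell N_\ell=N$. Every summand sits at some level $\ell$. The number $k_\ell$ is the current guess of its index, and it is evaluated once every $b_\ell$ steps.

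\paragraph{Points and slacks.} We work with points $p=(x,\tau)$ of the compact set
\[
Q=\big\{(x,\tau)\in X_1\times[-1,1]^m:\ \textstyle\sum_i\tau_i\le F(\hat x)-\Delta/2\big\}.
\]
The subroutine keeps a list $p^1,\dots,p^t$ of points $p^j=(x^j,\tau^j)\in Q$, and we set
\[
\bar x^t=\frac{N\hat x+x^1+\dots+x^t}{N+t}.
\]
For a nonempty set $J$ of summands, $f_J$, $f_J'$ and $\tau_J$ denote averages over $i\in J$. The \emph{slack} of $J$ at $y\in X_1$ is the affine function
\[
s_{J,y}(p)=\tau_J-f_J(y)-\ip{f_J'(y)}{x-y}.
\]
Convexity gives $s_{J,y}(p)\ge\tau_J-f_J(x)$. As long as all observed subgradients have norm at most $1$, \eqref{eq:normal} gives $s_{J,y}\le4$ on $Q$.

\paragraph{The master problem.} Level $\ell$ stores a collection $\cS_\ell$ of slacks and a collection $\cR_\ell$ of \emph{records} $(s,s',w,D)$. In a record, $s$ and $s'$ are slacks, $s(p)-s'(p)=\ip wx+\text{const}$, and $D>0$. For a positive definite $d\times d$ matrix $B$, let $\psi(B)=\frac12\|B\|_F^2-\log\det B-\frac d2\ge0$. The master problem is the convex program
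\begin{equation}\label{eq:master}
\begin{aligned}
\min_{p\in Q,\ A_\ell\succ0}\quad&\tfrac12|x|^2+\sum_{\ell}\frac1{n_\ell}\Big[\psi(\sqrt{n_\ell}A_\ell)+\beta\sum_{s\in\cS_\ell}\log\frac4{s(p)}\Big]\\
\text{s.t.}\quad&s(p)\ge\delta&&\forall s\in\cS_\ell,\\
&s'(p)\ge0,\quad\big|\big(s(p)-s'(p),\,A_\ell w\big)\big|\le2s(p)+2s'(p)+D&&\forall(s,s',w,D)\in\cR_\ell,
\end{aligned}
\end{equation}
with constraints for every $\ell$. Its sublevel sets are compact, so it has a solution whenever it is feasible. Otherwise its value is $+\infty$. All terms of the objective are nonnegative, and slacks and records are never removed. Hence the master value never decreases during a call.

\paragraph{The test.} When a trial fails at level $\ell$, each participating summand $i$ produces a vector $z_i$. Summand $i$ \emph{passes} if there is a matrix $B$ with
\begin{equation}\label{eq:test}
0\prec B\preceq I,\qquad\det B\ge\delta^{2k_\ell},\qquad z^\top Bz\le20\,mk_\ell
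\end{equation}
for all vectors $z$ that $i$ has produced at level $\ell$ so far. This is a convex feasibility problem.

\begin{algorithm}[ht]
\caption{Norm-free sliding subroutine}\label{alg:sub}
\begin{algorithmic}[1]
\State Set $t=0$ and $\cS_\ell=\cR_\ell=\emptyset$, and put all summands at level $0$
\State \textbf{Interrupts:} return \textsc{Scale} as soon as a subgradient has norm above $1$; return \textsc{Bound} as soon as \eqref{eq:master} is solved and its value exceeds $2$
\While{$t<N$}
\State Solve \eqref{eq:master}, and let $u$ be the $x$-part of the solution\label{ln:first}
\For{each level $\ell$ that has no open window}
\State \emph{Open} the window $[t,t+b_\ell]$ and store with it $u$, the set $J$ of summands at level $\ell$,
\Statex \hspace{5em}$a=b_\ell/(N+t+b_\ell)$,\quad $y^0=\bar x^t$,\quad $y=(1-a)y^0+au$
\State If $J\ne\emptyset$, evaluate each $f_i$, $i\in J$, at $y^0$ and $y$, and add $s=s_{J,y}$ to $\cS_\ell$
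\EndFor
\State Solve \eqref{eq:master} again, append its point to the list as $p^{t+1}$, and set $t\gets t+1$
\For{$\ell=\lambda-1,\lambda-2,\dots,0$ such that $b_\ell$ divides $t$}
\State \emph{Close} the window of level $\ell$ and recall its data $u,J,a,y^0,y,s$
\State Let $\tilde p=(\tilde x,\tilde\tau)$ be the mean of the last $b_\ell$ entries; evaluate each $f_i$, $i\in J$, at $y'=\bar x^t$
\If{$J=\emptyset$ or $f_J(y')\le(1-a)f_J(y^0)+a\tilde\tau_J$} \emph{accept} the window\label{ln:accept}
\Else\ \emph{reject} the window:
\State For $i\in J$ set $w_i=f_i'(y')-f_i'(y)$, $D_i=\ip{w_i}{\tilde x-u}$ and $z_i=w_i/(D_i+\delta)$
\State Let $w$ and $D$ be the averages of $w_i$ and $D_i$ over $J$, and let $s'=s_{J,y'}$
\State If every $i\in J$ passes \eqref{eq:test}, add $(s,s',w,D)$ to $\cR_\ell$
\State Move every $i\in J$ that does not pass to level $\ell+1$
\State Delete the last $b_\ell$ entries, set $t\gets t-b_\ell$, and leave the \textbf{for} loop
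\EndIf
\EndFor
\EndWhile
\State Return \textsc{Descent} with $\bar x^N$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:sub}, a window is one accelerated step for the summands in $J$. They are linearized at the forecast $y$, and the step is checked at the point $y'$ that is actually reached. No summand leaves the top level, because $B=I$ passes the test there. Indeed, $D_i\ge0$ by Lemma~\ref{lem:basic} below, so $|z_i|\le2/\delta$, while $k_{\lambda-1}\ge\delta^{-2}$.

\subsection{Convergence analysis}
We first describe how the windows fit together.

\begin{lemma}\label{lem:book}
(a) While a window $[t_0,t_0+b_\ell]$ is open, the entries $p^1,\dots,p^{t_0}$ and the set of summands at level $\ell$ do not change. The window is closed at $t=t_0+b_\ell$, and the last $b_\ell$ entries at that time were all computed after it was opened.

(b) If level $j$ has rejected $r_j$ windows, then level $\ell$ has closed at most $N_\ell(1+\sum_{j\le\ell}r_j/N_j)$ windows.

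(c) The outcome \textsc{Descent} is correct.
\end{lemma}
\begin{proof}
An iteration closes the levels $\ell\ge\ell_0$ for some $\ell_0$, and only $\ell_0$ can reject. For these levels $b_\ell$ divides $b_{\ell_0}$, so it divides $t$ at the end of the iteration. Thus every window starts at a multiple of its length.

While a window $[t_0,t_0+b_\ell]$ is open, only levels $j>\ell$ reject. They do so at multiples of $b_j$ that exceed $t_0$, so they leave $t\ge t_0$. They move summands only between levels above $\ell$. Whenever $t$ reaches $t_0+b_\ell$, either one of these levels rejects or the window is closed. This proves (a).

The next window of level $\ell$ starts at $t_0+b_\ell$, or at $t_0+b_\ell-b_j$ if a level $j\le\ell$ rejects in that iteration. So the $q$-th closing at level $\ell$ occurs at $t=qb_\ell-\sum_{j\le\ell}r_jb_j$, where $r_j$ counts earlier rejections. Since $t\le N$, (b) follows.

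Call an accepted window \emph{live} until one of its entries is deleted. We claim that, between iterations, the live windows in which $i$ took part partition $[0,t_0]$. Here $t_0$ is the start of the open window at the level of $i$, or $t_0=t$ if there is none. An acceptance clearly preserves the claim. Consider a rejection at level $\ell$ and time $t$.
\begin{itemize}
\item Summands below level $\ell$ are unaffected, by (a).
\item For a summand at level $\ell$, moved or not, the live windows already partition $[0,t-b_\ell]$.
\item For a summand above level $\ell$, they partition $[0,t]$ just before the deletion, and the last of them is shorter than $b_\ell$. Dyadic intervals are nested or have disjoint interiors, so $t-b_\ell$ is an endpoint of this partition.
\end{itemize}
This proves the claim. The condition in line~\ref{ln:accept} for a window $[t_0,t_1]$ can be written as
\[
\sum_{i\in J}\big[(N+t_1)f_i(\bar x^{t_1})-(N+t_0)f_i(\bar x^{t_0})\big]\le\sum_{i\in J}\sum_{j=t_0+1}^{t_1}\tau_i^j .
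\]
When the loop ends, summing over the live windows gives $2NF(\bar x^N)-NF(\hat x)\le N(F(\hat x)-\Delta/2)$. This is (c).
\end{proof}

\begin{lemma}\label{lem:basic}
In a rejected window, $\ip{w_i}{y'-y}=aD_i\ge0$ for all $i\in J$, and
\[
s'(\tilde p)<0,\qquad\delta\le s(\tilde p)<D.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:book}(a), $y'=(1-a)y^0+a\tilde x$. So $y'-y=a(\tilde x-u)$, and $D_i\ge0$ by monotonicity of subgradients. The same lemma shows that all entries of the window satisfy $s\ge\delta$.

Let $p^0=(y^0,f_1(y^0),\dots,f_m(y^0))$ and $\bar p=(1-a)p^0+a\tilde p$. Both slacks are nonnegative at $p^0$, and rejection means $s'(\bar p)<0$. Hence $s'(\tilde p)<0$, and
\[
a\,s(\tilde p)\le s(\bar p)<s(\bar p)-s'(\bar p)=f_J(y')-f_J(y)-\ip{f_J'(y)}{y'-y}\le\ip{w}{y'-y}=aD.\qedhere
\]
\end{proof}

The next lemma shows that the master solution can move only if the master value rises. The first coordinate in the conic constraint of \eqref{eq:master} is what controls the movement of $x$ relative to the ellipsoids.

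\begin{lemma}\label{lem:stable}
Let $(p,(A_j)_j)$ solve a master problem with value $\Phi$, and let $(p^+,(A_j^+)_j)$ solve a later one with value $\Phi^+$. If $\Phi^+-\Phi\le\theta^2/n_\ell$, then
\begin{enumerate}
\item[(i)] $|A_\ell^{-1}(x^+-x)|\le3\theta$;
\item[(ii)] $|A_\ell^+h|\ge\frac12|A_\ell h|$ for all $h\in\R^d$;
\item[(iii)] $s(p^+)\le(2+2\theta^2/\beta)\,s(p)$ for every $s\in\cS_\ell$ present in the earlier problem.
\end{enumerate}
\end{lemma}
\begin{proof}
Dualize the conic constraints of the earlier problem, and keep the other constraints as a convex set $P$. Slater's condition holds: on $P$ we have $|s-s'|\le s+s'$, so small matrices satisfy the conic constraints strictly. Let $\mathcal L$ be the Lagrangian with optimal multipliers. The earlier solution minimizes $\mathcal L$ over $P\times\{A_j\succ0\}$, with value $\Phi$. The later solution is feasible for the earlier problem, and the added terms of the objective are nonnegative. So $\mathcal L\le\Phi^+$ at the later solution.

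Parametrize the matrix variable of level $j$ as $(A_jS_j^2A_j)^{1/2}$ with $S_j\succ0$. This matrix has Frobenius norm $\|S_jA_j\|_F$ and determinant $\det S_j\det A_j$, and it maps $h$ to a vector of length $|S_jA_jh|$. In the new variables, $\mathcal L$ is a sum of convex functions. They are differentiable at the minimizer, where all $S_j=I$, since an active conic constraint has a positive right side. Therefore $\Phi^+-\Phi$ is at least the sum of their Bregman divergences, each of which is nonnegative.

Write $A=A_\ell$ and $n=n_\ell$, and let $S$ correspond to $A_\ell^+$. Let $r$ range over the records of level $\ell$ with a positive multiplier $\mu_r/n$. Put
\[
v_r=\big((s_r-s_r')(p),\,Aw_r\big),\qquad v_r^+=\big((s_r-s_r')(p^+),\,SAw_r\big),\qquad\varphi(\sigma)=\sigma-1-\log\sigma .
\]
Keeping only some of the divergences and multiplying by $n$, we get
\begin{equation}\label{eq:breg}
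\frac n2|x^+-x|^2+\tr\varphi(S)+\beta\sum_{s\in\cS_\ell}\varphi\Big(\frac{s(p^+)}{s(p)}\Big)+\sum_r\mu_r\Big(|v_r^+|-\frac{\ip{v_r}{v_r^+}}{|v_r|}\Big)\le\theta^2 .
\end{equation}
Since $\varphi(\sigma)\ge\sigma/2-1$, (iii) follows. By \eqref{eq:breg}, the eigenvalues of $S$ lie in $(0,2]$, where $\varphi(\sigma)\ge(\sigma-1)^2/4$. So $\|S-I\|_F^2\le4\tr\varphi(S)\le4\theta^2$, which gives (ii).

It remains to prove (i). Constraint $r$ is active, so $|v_r|>2|(s_r-s'_r)(p)|$. Hence $v_r=|Aw_r|(\gamma_r,\zeta_r)$ with $|\zeta_r|=1$ and $\gamma_r^2\le1/3$. Put $\omega_r=\mu_r|Aw_r|^2/|v_r|$. Stationarity of $\mathcal L$ with respect to $S_\ell$ at $I$ reads
\begin{equation}\label{eq:john}
nA^2+\sum_r\omega_r\zeta_r\zeta_r^\top=I .
\end{equation}
Let $\eta=A^{-1}(x^+-x)$, $\chi_r=\ip{\zeta_r}{\eta}$ and $\xi_r=\ip{\zeta_r}{(S-I)\zeta_r}$. Then $v_r^+=|Aw_r|(\gamma_r+\chi_r,S\zeta_r)$. The unit vector $e_r=(1,-\gamma_r\zeta_r)/\sqrt{1+\gamma_r^2}$ is orthogonal to $v_r$, and
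\[
\ip{e_r}{v_r^+}=\frac{|Aw_r|(\chi_r-\gamma_r\xi_r)}{\sqrt{1+\gamma_r^2}},\qquad|v_r^+|\le|v_r|(1+2\theta+|\eta|).
\]
Consequently,
\[
\mu_r\Big(|v_r^+|-\frac{\ip{v_r}{v_r^+}}{|v_r|}\Big)\ge\frac{\mu_r\ip{e_r}{v_r^+}^2}{2|v_r^+|}\ge\frac{\omega_r(\chi_r-\gamma_r\xi_r)^2}{2(1+\gamma_r^2)(1+2\theta+|\eta|)}\ge\frac{\omega_r(\chi_r-\gamma_r\xi_r)^2}{3(1+|\eta|)} .
\]
By \eqref{eq:john}, $\sum_r\omega_r\xi_r^2\le\sum_r\omega_r|(S-I)\zeta_r|^2\le\|S-I\|_F^2\le4\tr\varphi(S)$. Using \eqref{eq:john} again and then \eqref{eq:breg}, we find
\begin{align*}
|\eta|^2&=n|x^+-x|^2+\sum_r\omega_r\chi_r^2\\
&\le n|x^+-x|^2+2\sum_r\omega_r(\chi_r-\gamma_r\xi_r)^2+\tfrac83\tr\varphi(S)\ \le\ 6(1+|\eta|)\,\theta^2 .
\end{align*}
As $\theta\le10^{-3}$, this forces $|\eta|\le3\theta$.
\end{proof}

We come to the central estimate. A record raises the master value by $\theta^2/n_\ell$, whereas a window adds a barrier term whose weight is only $100\,\theta^3/n_\ell$. This gap lets us afford many more windows than there can be rejections.

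\begin{proposition}\label{prop:reject}
Suppose that a window of level $\ell$ produces a record. Let $\Phi$ be the master value in line~\ref{ln:first} just before the window was opened, and let $\Phi^+$ be the first master value after the record was added. Then $\Phi^+>\Phi+\theta^2/n_\ell$.
\end{proposition}
\begin{proof}
Assume the contrary. Then Lemma~\ref{lem:stable} applies to any two master problems solved in this period. Let $A$ be the matrix of level $\ell$ in the first solution, whose $x$-part is $u$. Let $p^+$ and $A^+$ belong to the last solution. By Lemma~\ref{lem:stable}(i) and averaging,
\[
|A^{-1}(\tilde x-u)|\le3\theta,\qquad|A^{-1}(x^+-\tilde x)|\le6\theta .
\]
In particular, $0<D=\ip{w}{\tilde x-u}\le3\theta|Aw|$.

Put $\rho=2+2\theta^2/\beta$. The slack $s$ was present in the master problem of each entry $p^j$ of the window, so $s(p^+)\le\rho\,s(p^j)$ by Lemma~\ref{lem:stable}(iii). Averaging and Lemma~\ref{lem:basic} give $s(p^+)\le\rho D$. Lemma~\ref{lem:basic} also gives $s'(\tilde p)<s(\tilde p)$, so
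\[
s'(p^+)=s(p^+)+\big(s'(\tilde p)-s(\tilde p)\big)-\ip{w}{x^+-\tilde x}\le\rho D+6\theta|Aw| .
\]
The last solution satisfies the new conic constraint. Together with Lemma~\ref{lem:stable}(ii), this yields
\[
\tfrac12|Aw|\le|A^+w|\le(4\rho+1)D+12\theta|Aw|\le(12\rho+15)\,\theta|Aw|=(39\theta+0.24)|Aw| .
\]
Since $|Aw|>0$ and $\theta\le10^{-3}$, this is a contradiction.
\end{proof}

\subsection{Complexity of the subroutine}
\begin{theorem}\label{thm:sub}
Under \eqref{eq:normal}, Algorithm~\ref{alg:sub} terminates with a correct outcome. For every $i$, it evaluates $f_i$ at most $\cO(\lambda^9m\,\kappa(f_i;1,\Delta))$ times.
\end{theorem}
\begin{proof}
\emph{Number of windows.} Windows are opened at master values in $[0,2]$. By Proposition~\ref{prop:reject}, level $\ell$ therefore produces at most $1+2n_\ell/\theta^2$ records. Any other rejection removes a summand from level $\ell$ permanently, so there are at most $m$ of them. Hence $r_\ell\le3n_\ell/\theta^2=N_\ell/\lambda$ at all times. By Lemma~\ref{lem:book}(b), level $\ell$ closes at most $2N_\ell$ windows, and so it opens at most $3N_\ell$. The top level closes a window in every iteration, so the subroutine terminates.

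\emph{Number of evaluations.} Suppose that $i$ is at a level with $k=k_\ell\ge\kappa(f_i;1,\Delta)$, and take $E$ from Lemma~\ref{lem:secant}. In any rejected window of this level, $\ip{w_i}{y'-y}=aD_i$ and $a\le1/N_\ell\le1/(mk)$. Therefore
\begin{equation}\label{eq:z}
|P_Ew_i|\le\sqrt{mk}\,(D_i+\Delta/m)\le4\sqrt{mk}\,(D_i+\delta).
\end{equation}
Since also $|z_i|\le2/\delta$, the matrix $B=P_E+\delta^2P_{E^\perp}$ satisfies $z_i^\top Bz_i\le16mk+4$ and $\det B\ge\delta^{2k}$. So $i$ passes every test at this level. Thus the highest level $\ell$ that $i$ reaches has $k_\ell<2\kappa(f_i;1,\Delta)$. Each window evaluates its summands at most three times. The total for $f_i$ is at most $\sum_{j\le\ell}9N_j\le18N_\ell=\cO(\lambda^9mk_\ell)$.

\emph{Correctness.} \textsc{Descent} was treated in Lemma~\ref{lem:book}. \textsc{Scale} is correct because all evaluation points lie in $X_1$. For \textsc{Bound}, suppose that some $x\in X_1$ has $F(x)\le F(\hat x)-3\Delta/4$. We show that every master value is then at most $3/2$.

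Let $\tau_i=f_i(x)+\delta$ and $p=(x,\tau)$. Then $\sum_i\tau_i\le F(\hat x)-\Delta/2\le0$ and $\tau_i\ge-|f_i'(0)|$. With \eqref{eq:normal}, these inequalities give $|\tau_i|\le1$, so $p\in Q$. Every slack is at least $\delta$ at $p$.

Fix a level $\ell$. Let $B_i$ be the matrix from the last test that $i$ passed at this level, or $I$ if there was none. Define
\[
B=\Big(I+\sum_{i=1}^m(B_i^{-1}-I)\Big)^{-1},\qquad A_\ell=(B/n_\ell)^{1/2}.
\]
Then $B\preceq B_i\preceq I$ for all $i$. A record is added only when all its summands pass. So, for each record of level $\ell$ and each of its summands,
\[
|A_\ell w_i|\le\sqrt{20mk_\ell/n_\ell}\,(D_i+\delta)\le\tfrac12(D_i+\delta),
\]
where we used $\lambda\ge9$. Averaging gives $|A_\ell w|\le\frac12(D+\delta)\le D$. Hence $(p,(A_\ell)_\ell)$ satisfies the conic constraints.

For positive semidefinite matrices, $\det(I+M+M')\le\det(I+M)\det(I+M')$. It follows that
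\[
\psi(B^{1/2})\le-\tfrac12\log\det B\le-\tfrac12\sum_i\log\det B_i\le mk_\ell\log(1/\delta)\le\frac{n_\ell}{2\lambda}.
\]
So the terms with $\psi$ contribute at most $1/2$ to the objective. The barrier terms contribute at most
\[
\sum_\ell\frac{\beta}{n_\ell}\cdot3N_\ell\log\frac4\delta\le\lambda\cdot100\,\theta^3\cdot\frac{9\lambda}{\theta^2}\cdot\lambda=\frac12 .
\]
Finally, $\frac12|x|^2\le\frac12$.
\end{proof}

\section{Norm-free and parameter-free gradient sliding (NFGS)}\label{sec:nfgs}
Algorithm~\ref{alg:main} removes the normalization \eqref{eq:normal}. It keeps a radius $R$, a scale $\hat G$ for the subgradients, and a lower bound $\underline F$ on $\min_{X_R}F$.

\begin{algorithm}[ht]
\caption{Proposed NFGS algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State Input: $x_0\in X$ and $\eps>0$. Compute $G_0=\sum_i|f_i'(x_0)|$, and return $x_0$ if $G_0=0$
\State Set $\hat x=x_0$, $\hat G=G_0$ and $R=\eps/G_0$
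\Loop
\State Set $R\gets2R$ and $\underline F\gets F(x_0)-G_0R$
\While{$\Delta:=F(\hat x)-\underline F>\eps$}
\State Call Algorithm~\ref{alg:sub} for the functions $[f_i(x_0+R\,\cdot)-f_i(x_0)]/(\hat GR)$ on $(X-x_0)/R$,
\Statex \hspace{5em}with the point $(\hat x-x_0)/R$ and the gap $\Delta/(\hat GR)$
\State On \textsc{Descent} with $\bar x$, set $\hat x\gets x_0+R\bar x$
\State On \textsc{Bound}, set $\underline F\gets F(\hat x)-3\Delta/4$
\State On \textsc{Scale}, set $\hat G\gets2\hat G$
\EndWhile
\EndLoop
\end{algorithmic}
\end{algorithm}

As in \cite{WOZL26}, we bound the work done before the current point is an $\eps$-solution. Put
\[
G=\sum_{i=1}^m\ \sup_{x\in X_{2R^*}}|f_i'(x)|,\qquad\Lambda=\log(2m+mGR^*/\eps).
\]

\begin{theorem}\label{thm:main}
For arbitrary convex $f_1,\dots,f_m$, Algorithm~\ref{alg:main} reaches a time after which $F(\hat x)\le F(x^*)+\eps$ always holds. Up to that time it evaluates each $f_i$ at most
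\[
\cO\big(\Lambda^{11}\,m\,\kappa(f_i;2R^*,\eps)\big)
\]
times. The hidden constant is absolute.
\end{theorem}
\begin{proof}
The value $F(\hat x)$ never increases. If $G_0R^*\le\eps$, then $x_0$ is already an $\eps$-solution. Otherwise, consider the run through the first radius $R\ge R^*$. This radius is less than $2R^*$, and there are $\cO(\Lambda)$ radii up to it.

Every call satisfies \eqref{eq:normal}, because $\hat G\ge G_0$ and $\Delta\le G_0R$. By convexity and Theorem~\ref{thm:sub}, $\underline F\le\min_{X_R}F$ at all times. So $\hat x$ is an $\eps$-solution when the last of these radii is finished.

Each \textsc{Descent} or \textsc{Bound} multiplies $\Delta$ by at most $3/4$, so there are $\cO(\Lambda)$ of them per radius. \textsc{Scale} occurs only if $\hat G<G$. Thus $\hat G\le2G$, and \textsc{Scale} occurs at most $\log_2(2G/G_0)\le\log_2(2GR^*/\eps)$ times. In all, there are $\cO(\Lambda^2)$ calls.

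In each call $1/\delta\le16mGR^*/\eps$, so $\lambda=\cO(\Lambda)$. The index of the rescaled $f_i$ in that call is $\kappa(f_i;R,\Delta)\le\kappa(f_i;2R^*,\eps)$. Theorem~\ref{thm:sub} completes the proof.
\end{proof}

Combining Theorem~\ref{thm:main} with Proposition~\ref{prop:index} gives the bounds announced in the introduction.

\begin{corollary}\label{cor:main}
Let $T_i$ be the number of evaluations of $f_i$ in Theorem~\ref{thm:main}. Both of the following hold in the same run, whatever the other summands are.

(a) For every seminorm and every $\nu\in[0,1]$ with $f_i\in\cF=\cF(\|\cdot\|,\nu)$,
\[
T_i=\cO\big(\Lambda^{11}\,m\,\cC_i\sqrt{\log2\cC_i}\big),\qquad\text{where }\cC_i=\cC(\cF;R^*,\eps_\nu).
\]

(b) If $f_i(y+h)+f_i(y-h)-2f_i(y)\le M|h|^{1+\nu}$ for all $y\in X_{2R^*}$ and all $h$ in some subspace of codimension $k$, then
\[
T_i=\cO\Big(\Lambda^{11}\Big[m(k+1)+\big(mM(R^*)^{1+\nu}/\eps\big)^{2/(1+3\nu)}\Big]\Big).
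\]
\end{corollary}

For $m=2$ and $k=0$, part (b) recovers the Euclidean bounds of PFUGS up to logarithms. It does not require either summand to be smooth, or to be known as the easier one.

Other values of $k$ give polynomial improvements. In the example of the introduction, let $\Sigma_i$ be the second-moment matrix of the $i$-th data set. Its trace is $1$, so its $(k+1)$-th eigenvalue is at most $1/k$. The second differences of $f_1$ and $f_2$ are at most $2(h^\top\Sigma_1h)^{1/2}$ and $h^\top\Sigma_2h$. Part (b) gives $T_1=\tO(k+(R^*)^2/(k\eps^2))$ and $T_2=\tO(k+R^*/\sqrt{k\eps})$ for every $k\ge1$. Choosing $k$ separately for each summand, we obtain
\[
T_1=\tO(1+R^*/\eps),\qquad T_2=\tO\big(1+((R^*)^2/\eps)^{1/3}\big).
\]

So far the distance to a solution has been Euclidean. On sets such as the simplex another prox-function may do better, and it can be used in addition.

\begin{proposition}\label{prop:prox}
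Let $X$ be compact. Let $V:X\to[0,\Omega^2]$ be a known continuous function that is $1$-strongly convex with respect to a known norm $\|\cdot\|$. NFGS can be modified to stop with a certified $\eps$-solution, with the following guarantees.

(a) Theorem~\ref{thm:main} holds with $R=\max_{x\in X}|x-x_0|$ in place of $2R^*$.

(b) Every $f_i$ that satisfies \eqref{eq:holder} with right side $M\|y-x\|^{1+\nu}$ is evaluated only $\tO(m+(mM\Omega^{1+\nu}/\eps)^{2/(1+3\nu)})$ times.
\end{proposition}
\begin{proof}
Use the single radius $R$, and express $V$ and $\|\cdot\|$ in the rescaled variable. Add $V(x)/(2\Omega^2)$ to the objective of \eqref{eq:master}. At the levels with $\lambda-\ell$ even, store no records and replace \eqref{eq:test} by the test $\Omega\|z_i\|_*\le4\sqrt{mk_\ell}$, where $\|\cdot\|_*$ is the dual norm.

The new term is convex, so \eqref{eq:breg} and Lemma~\ref{lem:stable} remain valid. It is at most $1/2$, so the master value in the proof of Theorem~\ref{thm:sub} is at most $2$, and \textsc{Bound} remains correct.

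Suppose that all summands of a rejected window pass the new test. Then
\[
D\le4\sqrt{mk_\ell}\,(D+\delta)\,\|\tilde x-u\|/\Omega .
\]
Since $D>\delta$, some entry of the window has $\|x^j-u\|\ge\Omega/(8\sqrt{mk_\ell})$. By strong convexity, the master value rose by at least $1/(256mk_\ell)>\theta^2/n_\ell$ during the window. This replaces Proposition~\ref{prop:reject} at these levels.

The proofs of Lemma~\ref{lem:secant} and \eqref{eq:z} apply with $E=\R^d$ and $\|h\|\le\Omega(mk_\ell)^{-3/2}$. They show that a summand as in (b) always passes the new test once $(mk_\ell)^{(1+3\nu)/2}\ge2mM\Omega^{1+\nu}/\eps$. The two tests alternate, so a summand rises at most one level beyond the first level at which either guarantee applies. The counting is otherwise unchanged.
\end{proof}

\section{The factor $m$ is necessary}\label{sec:lower}
A method that does not know the geometry cannot tell which summand will be the next to become informative. We turn this into a lower bound with a chain in the style of Woodworth and Srebro \cite{WS16}, whose links are dealt out so that every summand stays low-dimensional.

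\begin{theorem}\label{thm:lower}
Let $m,k\ge1$, $n=mk$ and $\eps=1/(5n^2)$. Let $X$ be the unit ball of $\R^d$, with $d$ large enough in terms of $n$. Consider any randomized method that makes at most $km^2/4$ evaluations in total, at points of $X$. There is an instance of \eqref{eq:problem} on which it fails to return an $\eps$-solution with probability at least $1/3$. In this instance each $f_i$ has an $8$-Lipschitz gradient and depends on at most $2k$ coordinates.
\end{theorem}
\begin{proof}
Choose distinct coordinates $\pi(1),\dots,\pi(n)$ uniformly at random. Put $u_j(x)=x_{\pi(j)}$ for $j\ge1$, $u_0=n^{-1/2}$ and $\rho=u_0/(4n)$. The $j$-th \emph{link} is the function $\max\{u_{j-1}-u_j-\rho,0\}^2$. Split the $n$ links into $k$ consecutive blocks of size $m$. Deal each block to the $m$ summands by an independent uniform permutation, and let $f_i$ be the sum of its $k$ links. The summands have the stated properties.

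The point with $u_j=u_0$ for all $j$, and other coordinates zero, lies in $X$. So $\min_XF=0$. If $u_n(x)\le\rho/2$, then the differences $u_{j-1}-u_j$ average at least $3\rho$, and convexity gives $F(x)\ge4n\rho^2>\eps$.

It suffices to treat a deterministic method on this random instance. Run it against an idealized oracle that has revealed the first $r$ links, starting from $r=0$. If the evaluated summand owns link $r+1$, that link is revealed as well. The oracle answers with the sum of the revealed links of the evaluated summand.

Call a point \emph{good} if $|u_j|\le\rho/2$ for all $j>r$ at the time it is chosen. At a good point the links $j\ge r+2$ vanish together with their gradients, so the idealized answer is the true one. A point of $X$ has at most $4/\rho^2$ coordinates of magnitude above $\rho/2$. Given the past, each unrevealed $\pi(j)$ is uniform on at least $d-n$ coordinates. For large $d$, a union bound shows that all evaluation points and the output are good with probability at least $5/6$.

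Suppose that $q$ summands have no revealed link in the current block. The owner of the next link is uniform among them, and the idealized answers do not depend on it until it is evaluated. So, given the past, the wait for this link stochastically dominates a uniform variable on $\{1,\dots,q\}$. The time to reveal all links thus dominates a sum of independent such variables, $k$ of them for each $q=1,\dots,m$. This sum is symmetric about its mean $km(m+3)/4>km^2/4$. Hence link $n$ stays unrevealed with probability at least $1/2$.

With probability at least $1/3$, both events occur. The true and idealized runs then agree, and the output has $u_n\le\rho/2$.
\end{proof}

In these instances $\kappa(f_i)\le2k$ and $\Lambda=\cO(\log2n)$. Also $f_i\in\cF(2|P_i\cdot|,1)$, where $P_i$ projects onto the coordinates of $f_i$. This class has $\cC_i=\cO(k\log2n)$: one evaluation determines the affine part, and the center-of-gravity method \cite{NY83} then applies in dimension at most $2k+1$. Yet the average summand needs more than $mk/4$ evaluations. So the factor $m$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:main}(a) is optimal up to logarithms. For comparison, the bound of \cite{DJLPY22} for known coordinates is $\tO(k)$ evaluations per summand on average.

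\section{Conclusion}\label{sec:conclusion}
Oracle complexities can be separated without knowing the norms, the exponents, the constants or the distance to a solution. Up to logarithms, each summand then costs $m$ times its own minimax complexity, and this factor cannot be lowered in general.

These are results on oracle complexity. NFGS assumes exact solutions of log-determinant programs, and its constants and powers of $\Lambda$ are far too large for practice. On the classes for which PFUGS was designed, PFUGS has the sharper bounds. We leave three questions open: how many of the logarithms are needed, whether $\eps_\nu$ can be replaced by $\eps$ when $\nu<1/3$, and whether Corollary~\ref{cor:main}(a) extends from Euclidean balls to other convex bodies.

\appendix
\section{An omitted proof}
We find linear forms that are shattered by the ball, a route to lower bounds taken in \cite{SS12}. We then apply the smoothed resisting oracle of \cite{GN15}.

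\begin{proof}[Proof of Lemma~\ref{lem:width}]
Let $c$ be the minimum of $\max\{\|h\|:h\in E,\ |h|\le1\}$ over subspaces $E$ of codimension at most $2n$. We may assume $c>0$.

\emph{Step 1: shattering.} Let $K=\{g:\ip gh\le\|h\|\ \forall h\}$. For every subspace $W$ of dimension at most $2n$,
\[
\max_{g\in K}\operatorname{dist}(g,W)=\max\{\|h\|:h\in W^\perp,\ |h|\le1\}\ge c .
\]
Choose $g_1,\dots,g_{2n}\in K$ that span a parallelotope of maximal volume. This volume is positive, and by maximality each $g_j$ is at distance at least $c$ from the span of the others. So the dual basis $v_1,\dots,v_{2n}$ of their span satisfies $|v_j|\le1/c$.

For uniform random signs, $\mathbb E|\sum_j\sigma_jv_j|^2\le2n/c^2$. Hence at least $2^{2n-1}$ sign vectors satisfy $|\sum_j\sigma_jv_j|\le2\sqrt n/c$. The Sauer--Shelah lemma \cite{Sau72} states that a subset of $\{\pm1\}^{2n}$ with more than $\sum_{j<n}\binom{2n}j$ elements realizes all sign patterns on some $n$ coordinates. It applies here, and we number these coordinates $1,\dots,n$.

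Put $\rho=cR/(2\sqrt n)$ and $Tx=(\ip{g_j}x)_{j\le n}$. Then $\|Th\|_\infty\le\|h\|$ for all $h$, and every vector in $\{\pm\rho\}^n$ equals $Tx$ for some $x$ with $|x|\le R$.

\emph{Step 2: smoothing.} Let $q=2+\log n$ and $\eta=\rho/(6n)$. For a convex $\phi:\R^n\to\R$ that is $1$-Lipschitz in $\|\cdot\|_\infty$, put
\[
\tilde\phi(z)=\min_v\big\{\phi(z+v)+\|v\|_q^2/(2\eta)\big\}.
\]
The minimizer has $\|v\|_\infty\le\|v\|_q\le\eta$, and $\phi-\eta/2\le\tilde\phi\le\phi$. The function $\tilde\phi$ is convex and $1$-Lipschitz in $\|\cdot\|_\infty$. Recall that $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth in $\|\cdot\|_q$, and note that $\|\cdot\|_q\le e\|\cdot\|_\infty$ on $\R^n$. So $\tilde\phi$ is differentiable, and its linearization error at $\|\cdot\|_\infty$-distance $r$ is at most
\[
\min\{2r,\ 4qr^2/\eta\}\le2(2q/\eta)^\nu r^{1+\nu}.
\]
Therefore $\alpha\,\tilde\phi(T\cdot)\in\cF$ for $\alpha=\frac12(\eta/(2q))^\nu$.

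\emph{Step 3: the resisting oracle.} Run a method that attains $\cC(\cF;R,\eps)=n$. At its $t$-th point $x_t$, choose an unused index $j_t$ that maximizes $|(Tx_t)_j|$, and let $\sigma_t\in\{\pm1\}$ be the sign of that coordinate. Answer according to $\alpha\,\tilde\phi_t(T\cdot)$, where
\[
\phi_t(z)=\max_{l\le t}\{\sigma_lz_{j_l}-3(l-1)\eta\}.
\]
If $\|z-Tx_t\|_\infty\le3\eta/2$, no term with $l>t$ exceeds the $t$-th term, so $\phi_n(z)=\phi_t(z)$. Hence $\tilde\phi_n=\tilde\phi_t$ near $Tx_t$, and all answers agree with $f=\alpha\,\tilde\phi_n(T\cdot)$.

Each of the $n$ points has $f(x_t)\ge-3n\eta\alpha=-\alpha\rho/2$. By Step~1, the minimum of $f$ over the ball is at most $-\alpha\rho$. One of the points is an $\eps$-minimizer, so
\[
\eps\ge\alpha\rho/2=\tfrac14\rho^{1+\nu}(12nq)^{-\nu}.
\]
Substituting $cR=2\sqrt n\,\rho$ gives $(cR)^{1+\nu}\le192\,n^{(1+3\nu)/2}q^\nu\eps$.
\end{proof}

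\end{document}
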